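\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\tp}[1]{{}^{t}\!#1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The Riesz probability distributions\\ that have a Gaussian representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small {\bf Abstract}: On real symmetric matrices, Hassairi has obtained the Riesz distributions with monotone half-integer shape parameter from Gaussian samples with missing data. We determine, on every homogeneous cone, all the Riesz distributions that are images of a Gaussian vector by a polynomial map. The others are not even weak limits of images by maps of degree two. The answer resembles the Gindikin set, with the step function replaced by the Hurwitz functions that govern composition of sums of squares over $\R$, $\mathbb C$ and $\mathbb H$. No general formula for these functions is known, and they cannot be avoided: on Lorentz cones our question is equivalent to the Hurwitz problem. On the other irreducible symmetric cones, including the exceptional one, the answer is explicit. We also characterize the homogeneous cones on which samples with missing data give all the representable Riesz distributions.

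\smallskip
\noindent{\it Keywords:} Gaussian distribution, Riesz probability distribution, homogeneous cone, quadratic map, determinantal representation, Hurwitz problem.

\smallskip
\noindent AMS Classification: 60E05, 60B20, 62H10, 11E25.}

\section{Introduction}

Let $P$ be an open convex cone containing no line in a finite dimensional real space $V$, let $\Omega\subset V^*$ be the open dual cone, and fix $e\in P$. The cone is homogeneous if its linear automorphisms act transitively on it. The first example is the cone of positive definite matrices. We write $\N=\{0,1,2,\dots\}$.

We say that a distribution on $V^*$ has a \emph{Gaussian representation} if it is the law of $p(U)$, where $U$ is a Gaussian vector of any finite dimension and $p$ is a polynomial map. The mean and covariance can be absorbed in $p$, so $U$ is always taken standard. The usual representations are quadratic, and rest on the following classical formula.

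\begin{proposition}\label{quad}
Let $\phi$ be a linear map from $V$ to the symmetric operators of a Euclidean space $E$, with $\phi(e)=I$. Define $q:E\to V^*$ by $\ip{\theta}{q(u)}=\ip{u}{\phi(\theta)u}$. If $U$ is standard Gaussian in $E$, then
$$\mathbb E\,\exp(-\ip{\theta}{q(U)})=\det\phi(e+2\theta)^{-1/2}$$
when $\phi(e+2\theta)$ is positive definite. Otherwise the expectation is infinite.
\end{proposition}

\begin{proof}
The expectation is $(2\pi)^{-\dim E/2}\int_E\exp(-\frac12\ip{u}{\phi(e+2\theta)u})\,du$, and the integral factors in an eigenbasis of $\phi(e+2\theta)$.
\end{proof}

The Wishart distributions with an integer number of degrees of freedom arise in this way. So do their complex and quaternionic analogues \cite{An}, and those built on Lorentz cones from Clifford modules \cite{Je}. The Riesz distributions of Hassairi and Lajmi \cite{HL} have a vector shape parameter $s$. On real symmetric matrices, Hassairi \cite{Ha} has represented them by Gaussian samples with missing data when the $2s_k$ form a monotone sequence of positive integers.

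Our purpose is to find how far this result extends. For quadratic maps on real symmetric matrices the limit is easy to see: the inverse square of the Laplace transform must be a polynomial, and this forces $2s$ to be a monotone sequence of integers. On other cones that necessary condition is no longer sufficient.

The closest earlier work is that of Graczyk and Ishi \cite{GI}. They consider quadratic maps assumed equivariant under a transitive group, and show that the resulting measures are those of formal sums of $r$ basic quadratic maps, where $r$ is the rank. On the Lorentz cone of dimension four they exhibit a true quadratic map whose formal sum has a negative coefficient. This leaves the question of which formal sums come from true maps. Some cases follow from work on determinantal representations. Netzer and Thom \cite{NT} treat powers of quadratic polynomials, and the work of Amini and Br\"and\'en \cite{AB} excludes the powers of the determinant of the exceptional Jordan algebra.

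We answer the question on every homogeneous cone, in terms of Hurwitz functions, without assuming that the map is quadratic or equivariant (Theorem \ref{main}). We then work out the symmetric cones (Theorem \ref{sym}) and find the cones on which the description of \cite{Ha} remains complete (Theorem \ref{free}).

\section{Riesz distributions}

We use Ishi's matrix realization, as presented in \cite[Section 3]{GIK}. Take positive integers $n_1,\dots,n_r$ and, for $k<l$, vector spaces $V_{lk}$ of real $n_l\times n_k$ matrices such that, for $j<k<l$,
\begin{itemize}
\item[(V1)] $AB\in V_{lj}$ whenever $A\in V_{lk}$ and $B\in V_{kj}$;
\item[(V2)] $C\,\tp B\in V_{lk}$ whenever $C\in V_{lj}$ and $B\in V_{kj}$;
\end{itemize}
and, for $k<l$,
\begin{itemize}
\item[(V3)] $A\,\tp A$ is a scalar matrix, written $|A|^2I$, whenever $A\in V_{lk}$.
\end{itemize}
Let $V$ be the space of symmetric block matrices with scalar diagonal blocks and with $(l,k)$ block in $V_{lk}$. Let $e$ be the identity, $P$ the set of positive definite elements of $V$, and $\Omega$ the dual cone. Every homogeneous cone is linearly isomorphic to such an $\Omega$.

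The lower triangular matrices with blocks in the $V_{lk}$ and diagonal blocks $t_kI$, $t_k>0$, form a group $H$. Each $\theta\in P$ is $T\,\tp T$ for a unique $T\in H$. We put $\tau_k(\theta)=t_k^2$ and define the generalized power
$$\Delta_s(\theta)=\tau_1(\theta)^{s_1}\cdots\tau_r(\theta)^{s_r},\qquad s\in\R^r .$$
Let $\varepsilon(0)=0$ and $\varepsilon(u)=1$ for $u>0$. The Gindikin set $\Xi$ consists of the $s$ such that
\begin{equation}\label{gind}
s_k=u_k+\frac12\sum_{l>k}\varepsilon(u_l)\dim V_{lk}\quad(1\le k\le r)\qquad\text{for some }u_1,\dots,u_r\ge0 .
\end{equation}
The next result is due to Gindikin and Ishi; see \cite[Theorem 4.1(ii)]{GIK}.

\begin{theorem}
A positive measure $R_s$ on $V^*$ with $\int \exp(-\ip\theta x)R_s(dx)=\Delta_{-s}(\theta)$ for all $\theta\in P$ exists if and only if $s\in\Xi$. It is carried by $\overline\Omega$.
\end{theorem}

For $s\in\Xi$ and $\sigma\in P$, the Riesz distribution is
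$$R(s,\sigma)(dx)=\Delta_s(\sigma)\exp(-\ip\sigma x)R_s(dx).$$
Since $\Delta_s(T\theta\,\tp T)=\Delta_s(T\,\tp T)\Delta_s(\theta)$, changing $\sigma$ amounts to an invertible linear map. We may therefore work with $X\sim R(s,e/2)$, for which
\begin{equation}\label{lap}
\mathbb E\,\exp(-\ip\theta X)=\Delta_{2s}(e+2\theta)^{-1/2},\qquad e+2\theta\in P.
\end{equation}
The choice $n_k=1$, $V_{lk}=\R$ gives the distributions of \cite{Ha}, with the indices in reverse order.

We shall need the representations of the cone. This notion, and its use to pass from one rank to the next, go back to Rothaus \cite{Ro}; see also \cite{Is}. A \emph{$k$-module} is an orthogonal sum $E=E_1\oplus\dots\oplus E_k$ of Euclidean spaces, possibly zero, with linear maps $A\mapsto A_E$ from $V_{lj}$ to $\mathrm{Hom}(E_j,E_l)$, $j<l\le k$, that respect the three products in (V1)--(V3):
\begin{equation}\label{mod}
(AB)_E=A_EB_E,\qquad (C\,\tp B)_E=C_E\,\tp B_E,\qquad A_E\,\tp A_E=|A|^2I .
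\end{equation}
Adding zero spaces makes it an $r$-module. Its dimension vector is $m(E)=(\dim E_j)_j\in\N^r$.

Let $V^{(k)}$ be the space of upper left corners of $k\times k$ blocks of elements of $V$. For $\theta\in V^{(k)}$, let $\phi_E(\theta)$ be the symmetric operator on $E$ with the same diagonal scalars as $\theta$ and with lower blocks $(\theta_{lj})_E$. A morphism is a linear map intertwining these operators, and a submodule is a subspace invariant under them. A submodule is invariant under the projections on the $E_j$, hence under each $A_E$ and $\tp A_E$, so it is again a module.

Because the $\phi_E(\theta)$ are symmetric, the transpose of a morphism is a morphism, and every module is an orthogonal sum of simple ones. A symmetric endomorphism of a simple module is scalar, since its eigenspaces are submodules. Isomorphic simple modules are therefore isometric. By the theorems of Schur and Frobenius, the endomorphisms of a simple module $\pi$ form an algebra $K_\pi\in\{\R,\mathbb C,\mathbb H\}$, in which transposition is conjugation.

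Write an element of $V^{(k)}$ as
\begin{equation}\label{block}
\theta=\begin{pmatrix}\theta'&\tp\xi\\ \xi&tI\end{pmatrix},\qquad \theta'\in V^{(k-1)},\quad \xi\in N_k:=V_{k1}\oplus\dots\oplus V_{k,k-1},\quad t\in\R .
\end{equation}
The space $N_k$ has the norm given by $\xi\,\tp\xi=|\xi|^2I$, and is stable under $\xi\mapsto\xi\theta'$ by (V1) and (V2). The map $\xi\mapsto\tp\xi/\sqrt{n_k}$ identifies it with a submodule of $n_k$ copies of the module $\R^{n_1}\oplus\dots\oplus\R^{n_{k-1}}$. Thus $N_k$ is a $(k-1)$-module with $\phi_{N_k}(\theta')\xi=\xi\theta'$. As $\tau_k(\theta)I$ is the Schur complement of $\theta'$ in (\ref{block}), we have
\begin{equation}\label{pivot}
\tau_k(\theta)=t-\ip{\xi}{\phi_{N_k}(\theta')^{-1}\xi}.
\end{equation}

\begin{proposition}\label{ext}
Let $E'$ be a $(k-1)$-module, $E_k$ a Euclidean space, and $\xi\mapsto\xi_E$ a linear map from $N_k$ to $\mathrm{Hom}(E',E_k)$. For $v\in E_k$ define $f_v:N_k\to E'$ by $f_v\xi=\tp\xi_E\,v$. These data make $E'\oplus E_k$ a $k$-module if and only if every $f_v$ is a morphism and $\tp f_vf_v=|v|^2I$.
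\end{proposition}

\begin{proof}
The $f_v$ are morphisms exactly when $(\xi\theta')_E=\xi_E\phi_{E'}(\theta')$ for all $\xi$ and $\theta'$. For diagonal $\theta'$ this says that the elements of $V_{kj}$ act on $E_j$ alone. For $\theta'$ with one pair of off-diagonal blocks, it then gives the first two rules of (\ref{mod}) in the $k$th row. The condition on $\tp f_vf_v$ reads $\xi_E\,\tp\xi_E=|\xi|^2I$, which is the third rule in that row.
\end{proof}

Taking $E'=N_k$, $E_k=\R$ and $f_v=vI$ gives the \emph{basic module} $B_k$. It is generated by the line $E_k$, so it is simple and its endomorphisms are real scalars. The associated quadratic maps are the counterparts for $\Omega$ of the basic maps of \cite{GI}. On real symmetric matrices, $B_k$ corresponds to one observation of which only the first $k$ components are available. On any cone we regard a sum of basic modules as a sample with missing data.

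Finally, for $K\in\{\R,\mathbb C,\mathbb H\}$, $\ell\ge0$ and $a\ge1$, the \emph{Hurwitz function} $h_K(\ell,a)$ is the least $b\in\N$ for which there are $b\times a$ matrices $M_1,\dots,M_\ell$ over $K$ with
\begin{equation}\label{hur}
M_i^*M_j+M_j^*M_i=2\delta_{ij}I_a .
\end{equation}
Adding zero rows gives solutions for every larger $b$. Directly from the definition,
$$h_K(0,a)=0,\qquad h_K(1,a)=a,\qquad h_K(\ell,a)\le\ell a,\qquad h_K(\ell,1)=\lceil \ell/\dim_\R K\rceil .$$
For $\ell\geq1$, the number $h_\R(\ell,a)=h_\R(a,\ell)$ is the least $b$ for which there is an identity
\begin{equation}\label{sos}
(x_1^2+\dots+x_\ell^2)(y_1^2+\dots+y_a^2)=z_1^2+\dots+z_b^2
\end{equation}
with real bilinear forms $z_i(x,y)$. To determine it is the problem posed by Hurwitz in 1898. The theorem of Hopf and Stiefel \cite[Chapter 12]{Sh} states that (\ref{sos}) implies $(x+y)^b=0$ in $\mathbb F_2[x,y]/(x^\ell,y^a)$. We use two standard consequences:
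\begin{equation}\label{hopf}
h_\R(\ell,d)=d\lceil\ell/d\rceil\quad(d=1,2,4,8),\qquad\quad h_\R(\ell,a)>\ell\quad(\ell\text{ odd},\ a\ge2).
\end{equation}
For the first, put $c=\lceil\ell/d\rceil\geq1$. Multiplication on $c$ copies of the normed division algebra of dimension $d$ gives the upper bound. The lower bound holds because $(x+y)^{dc-1}=x^{d(c-1)}(x+y)^{d-1}$ contains the nonzero monomial $x^{d(c-1)}y^{d-1}$. For the second, $(x+y)^\ell$ contains $x^{\ell-1}y$.

\section{Main results}

For each $k$, decompose $N_k$ into pairwise non-isomorphic simple modules with multiplicities:
$$N_k\simeq\bigoplus_{\pi\in\Pi_k}\pi^{\oplus a_\pi},\qquad a_\pi\geq 1 .$$
This is a finite computation in linear algebra. With $\delta_k$ the $k$th unit vector of $\R^r$, set
\begin{equation}\label{gk}
g_k(\ell)=\ell\,\delta_k+\sum_{\pi\in\Pi_k}h_{K_\pi}(\ell,a_\pi)\,m(\pi),\qquad \ell\in\N .
\end{equation}
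In particular $g_k(1)=m(B_k)=(\dim V_{k1},\dots,\dim V_{k,k-1},1,0,\dots,0)$.

\begin{theorem}\label{main}
Let $\Omega$ be a homogeneous cone, realized as in Section 2, and let $s\in\Xi$ and $\sigma\in P$. The following are equivalent.
\begin{itemize}
\item[(a)] $R(s,\sigma)$ has a Gaussian representation.
\item[(b)] $R(s,\sigma)$ is a weak limit of images of Gaussian vectors by polynomial maps of degree at most two.
\item[(c)] $\Delta_{2s}=\det\phi$ on $P$, for a linear map $\phi$ from $V$ to real symmetric matrices with $\phi(e)=I$.
\item[(d)] $2s=g_1(\ell_1)+\dots+g_r(\ell_r)$ for some $\ell_1,\dots,\ell_r\in\N$.
\end{itemize}
Moreover, the maps $\phi$ in (c) are exactly the $\phi_E$, where $E$ is an $r$-module with $m(E)=2s$.
\end{theorem}

Condition (d) is triangular, as (\ref{gind}) is. The $k$th coordinate of $g_k(\ell)$ is $\ell$ and the later ones vanish, so $\ell_r,\ell_{r-1},\dots,\ell_1$ are read off from $s$ one after the other.

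\begin{proof}
We take $\sigma=e/2$. Proposition \ref{quad} and (\ref{lap}) show that (c) implies (a).

\medskip
\noindent\emph{Step 1: (a) implies (b).} Let $p(U)\sim R(s,e/2)$ and $\theta\in V$. By (\ref{lap}), $\exp(\epsilon|\ip\theta{p(U)}|)$ is integrable for small $\epsilon>0$. A real polynomial of degree at least three exceeds $c|u|^3$ in modulus, for some $c>0$, at all large $u$ in some open cone. It cannot have this integrability. So $p$ has degree at most two.

\medskip
\noindent\emph{Step 2: (b) implies (c).} General limits of quadratic vectors are studied in \cite{BKNP}; our case can be treated directly. Let $X_n$ converge in law to $R(s,e/2)$, each $X_n$ being of degree at most two in finitely many of the independent standard Gaussian variables $U_1,U_2,\dots$. By hypercontractivity \cite[Chapter 5]{Ja}, the $L^p$ norms, $2\le p<\infty$, are equivalent on such polynomials. By the Paley--Zygmund inequality a tight sequence of them is then bounded in every $L^p$. Hence the moments of $X_n$ converge.

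Put $M=2(s_1+\dots+s_r)$. By (\ref{lap}), $\ip e{X_n}$ converges to the chi-square distribution with $M$ degrees of freedom. After rotating the variables,
$$\ip e{X_n}=c_n+\sum_i\big(\lambda_{n,i}(U_i^2-1)+2b_{n,i}U_i\big),\qquad|\lambda_{n,1}|\ge|\lambda_{n,2}|\ge\cdots .$$
We have $c_n\to M$. Dividing the $j$th cumulants by $2^{j-1}(j-1)!$ gives
\begin{equation}\label{cum}
\sum_i\big(\lambda_{n,i}^j+j\,b_{n,i}^2\lambda_{n,i}^{j-2}\big)\longrightarrow M,\qquad j\ge2 .
\end{equation}
The case $j=2$ shows that $\sum_i(\lambda_{n,i}^2+b_{n,i}^2)$ is bounded, so $|\lambda_{n,i}|\le C/\sqrt i$. Along a subsequence, $\lambda_{n,i}\to\lambda_i$ and $b_{n,i}\to b_i$ for every $i$, and both limit sequences are square summable. For $j\ge3$ the tails in (\ref{cum}) are uniformly small, whence
$$\sum_i\big(\lambda_i^j+j\,b_i^2\lambda_i^{j-2}\big)=M .$$
Let $j\to\infty$ through even values. We find that $|\lambda_i|\le1$ for all $i$, that $b_i=0$ when $|\lambda_i|=1$, and that there are exactly $M$ such indices. Odd values of $j$ show that these $\lambda_i$ equal $1$. Thus $M\in\N$. Using (\ref{cum}) with $j=2$ again, we get
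$$\ip e{X_n}-|U'|^2\to0\ \text{ in }L^2,\qquad U'=(U_1,\dots,U_M).$$

Now write $X_n=q_n(U')+L_nU'+W_n$. Here $q_n$ is a non-random homogeneous quadratic map, and the pair formed by the random linear map $L_n$ and the random vector $W_n$ is independent of $U'$. These coefficients are bounded in $L^2$ because $X_n$ is. Along a subsequence they converge in law to some $(q,L,W)$, which we take independent of $U'$. Then $X=q(U')+LU'+W$ has law $R(s,e/2)$, and $\ip eX=|U'|^2$ almost surely.

On $\overline\Omega$ one has $\|x\|\le C\ip ex$. By Fubini's theorem and continuity, almost surely $\|q(u)+Lu+W\|\le C|u|^2$ for all $u\in\R^M$. Hence $W=0$, $L=0$ and $\ip e{q(u)}=|u|^2$. Proposition \ref{quad} and (\ref{lap}) now give (c).

\medskip
\noindent\emph{Step 3: the maps in (c) are the $\phi_E$ with $m(E)=2s$.} We prove this for every $s\in\R^r$ by induction on $r$, the case $r=1$ being immediate.

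Consider first arbitrary data $E'$, $E_r$, $\xi\mapsto\xi_E$ as in Proposition \ref{ext}, with $k=r$. In the notation (\ref{block}), put
\begin{equation}\label{form}
\phi(\theta)=\begin{pmatrix}\phi_{E'}(\theta')&\tp\xi_E\\ \xi_E&tI\end{pmatrix},\qquad S=\xi_E\,\phi_{E'}(\theta')^{-1}\,\tp\xi_E .
\end{equation}
By the induction hypothesis, $\det\phi(\theta)=\Delta_{m(E')}(\theta)\det(tI-S)$. The symmetric operator $S$ is scalar exactly when it has a single eigenvalue. In view of (\ref{pivot}), the identity $\det(tI-S)=\tau_r(\theta)^{\dim E_r}$ therefore holds on $P$ if and only if
\begin{equation}\label{res}
\tp f_v\,\phi_{E'}(\theta')^{-1}f_v=\phi_{N_r}(\theta')^{-1}
\end{equation}
for all unit vectors $v\in E_r$ and all positive definite $\theta'$.

An isometric morphism $f_v$ clearly satisfies (\ref{res}). Conversely, assume (\ref{res}). Substitute $\theta'=I-z\eta$ with $\eta\in V^{(r-1)}$, and expand in $z$. With $\alpha=\phi_{E'}(\eta)$ and $\beta=\phi_{N_r}(\eta)$ we obtain $\tp f_v\alpha^jf_v=\beta^j$ for $j=0,1,2$. So $f_v$ is an isometry, and
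$$\tp{(\alpha f_v-f_v\beta)}\,(\alpha f_v-f_v\beta)=\beta^2-\beta^2-\beta^2+\beta^2=0,$$
which makes it a morphism. By Proposition \ref{ext}, a map of the form (\ref{form}) thus has determinant $\Delta_{m(E')}\tau_r^{\dim E_r}$ if and only if it comes from an $r$-module.

It remains to put an arbitrary $\phi$ satisfying (c) in the form (\ref{form}). It is invertible on the connected set $P$ and $\phi(e)=I$, so it is positive semi-definite on $\overline P$. Let $c\in V$ have $I$ as its last diagonal block and zeros elsewhere. Then $\det(I+t\phi(c))=(1+t)^{2s_r}$, so $\phi(c)$ is the orthogonal projection on a subspace $E_r$ of dimension $2s_r$. Let $E'$ be the orthogonal complement, on which $\phi(e-c)$ projects.

View $\theta'$ and $\xi$ as elements of $V$ through (\ref{block}). For large $t$ we have $t(e-c)\pm\theta'\in\overline P$. Hence $\phi(\theta')$ vanishes on $E_r$ and preserves $E'$. For every $t>0$ we also have
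$$t(e-c)+t^{-1}|\xi|^2c\pm\xi\in\overline P .$$
Letting $t\to0$ and $t\to\infty$ shows that both diagonal blocks of $\phi(\xi)$ vanish. Finally, evaluating (c) at $\theta'+c$ shows that the restriction of $\phi(\theta')$ to $E'$ has determinant $\prod_{k<r}\tau_k(\theta')^{2s_k}$. By induction it comes from an $(r-1)$-module with dimensions $2s_1,\dots,2s_{r-1}$. So $\phi$ has the form (\ref{form}).

\medskip
\noindent\emph{Step 4: (c) is equivalent to (d).} Let $G_k$ be the set of dimension vectors of $k$-modules, with $G_0=\{0\}$. Let $E'$ be a $(k-1)$-module in which $\pi\in\Pi_k$ has multiplicity $b_\pi$. A morphism $N_k\to E'$ is a family, indexed by $\pi\in\Pi_k$, of $b_\pi\times a_\pi$ matrices over $K_\pi$. Its transpose is given by the conjugate transposed matrices.

By Proposition \ref{ext}, to extend $E'$ by $E_k=\R^\ell$ is to choose morphisms $f_1,\dots,f_\ell$ with $\tp f_if_j+\tp f_jf_i=2\delta_{ij}I$. This is one system (\ref{hur}) for each $\pi$. An extension therefore exists if and only if $b_\pi\ge h_{K_\pi}(\ell,a_\pi)$ for every $\pi\in\Pi_k$, that is,
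$$E'\simeq F\oplus\bigoplus_{\pi\in\Pi_k}\pi^{\oplus h_{K_\pi}(\ell,a_\pi)}$$
for some $(k-1)$-module $F$. There is no condition on $F$. Hence $G_k=G_{k-1}+\{g_k(\ell):\ell\in\N\}$, and $G_r$ is the set described in (d). Step 3 completes the proof.
\end{proof}

Applied to a constant sequence, Step 2 shows that any polynomial map representing $R(s,e/2)$ is itself the quadratic map of a module $E$, once the variables are rotated and the unused ones discarded. By (\ref{mod}), replacing the blocks of $T\in H$ by their images defines a homomorphism $T\mapsto T_E$ with $\phi_E(T\,\tp T)=T_E\,\tp T_E$. It follows that $\phi_E(T\theta\,\tp T)=T_E\phi_E(\theta)\,\tp T_E$. For Riesz distributions, the equivariance assumed in \cite{GI} is thus automatic.

We turn to the irreducible symmetric cones, whose classification is given in \cite{FK}.

\begin{theorem}\label{sym}
On an irreducible symmetric cone, $R(s,\sigma)$ has a Gaussian representation if and only if $m=2s$ belongs to $\N^r$ and satisfies the corresponding condition below.
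\begin{enumerate}
\item For Hermitian $r\times r$ matrices over $K=\R,\mathbb C,\mathbb H$, with $d=\dim_\R K$:
$$m_k\ge d\lceil m_{k+1}/d\rceil\qquad(1\le k<r).$$
\item For the Lorentz cone of dimension $d+2$: $\quad m_1\ge h_\R(m_2,d)$.
\item For Hermitian $3\times3$ matrices over the octonions $\mathbb O$:
$$m_1\ge8\lceil m_2/8\rceil\qquad\text{and}\qquad m_2\ge8m_3 .$$
\end{enumerate}
\end{theorem}

\begin{proof}
In each realization below, the products $\tau_1\cdots\tau_k$ are the principal minors of the Jordan algebra, so $\Delta_s$ is the usual generalized power. With $d=\dim V_{21}$, we always have $N_2\simeq B_1^{\oplus d}$. Hence $g_1(\ell)=\ell\delta_1$ and $g_2(\ell)=h_\R(\ell,d)\delta_1+\ell\delta_2$. The Lorentz cone is obtained from $(n_1,n_2)=(d,1)$ and $V_{21}=\R^d$, and part 2 follows.

For part 1, take $n_k=d$ and let every $V_{lk}$ be $K$ in its real regular representation. For $k\ge3$, the operators on $N_k=K^{k-1}$ generate all right multiplications by matrices over $K$. So $N_k$ is simple with endomorphism algebra $K$. Together with (\ref{hopf}) for $k=2$, this gives
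$$g_k(\ell)=\ell\delta_k+d\lceil\ell/d\rceil(\delta_1+\dots+\delta_{k-1})$$
for all $k$. The equation $m=\sum g_k(\ell_k)$ is solved by $\ell_r=m_r$ and $\ell_k=m_k-d\lceil m_{k+1}/d\rceil$.

For part 3, take $(n_1,n_2,n_3)=(8,8,1)$. Let $V_{31}=V_{32}=\mathbb O$, viewed as the space of row vectors, and let $V_{21}$ consist of the matrices of the maps $y\mapsto yx$, $x\in\mathbb O$. Call $x,z,y$ the entries of $\theta$ in $V_{21},V_{31},V_{32}$, and $\theta_1,\theta_2,\theta_3$ its diagonal scalars. Taking Schur complements gives $\tau_1=\theta_1$, $\tau_1\tau_2=\theta_1\theta_2-|x|^2$ and
$$\tau_1\tau_2\tau_3=\theta_1\theta_2\theta_3-\theta_1|y|^2-\theta_2|z|^2-\theta_3|x|^2+2\ip{yx}z .$$
These are the octonionic principal minors.

An endomorphism of $N_3$ is a pair of real linear maps of $\mathbb O$ satisfying $f_1(yx)=f_2(y)x$. Taking $x=1$ gives $f_1=f_2$. Taking $y=1$ shows that this map is left multiplication by some $a$, and then $a(yx)=(ay)x$ for all $x,y$. Only real $a$ have this property. So $N_3$ is simple with endomorphism algebra $\R$, and $g_3(\ell)=(8\ell,8\ell,\ell)$. By (\ref{hopf}), $g_2(\ell)=(8\lceil\ell/8\rceil,\ell,0)$. We obtain $\ell_3=m_3$, $\ell_2=m_2-8m_3$ and $\ell_1=m_1-8\lceil m_2/8\rceil$.
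\end{proof}

For $d=1$, part 1 says that, apart from zero entries, no shape parameter can be added to those of \cite{Ha}. By part 2, deciding which Riesz distributions on Lorentz cones are representable is the same as deciding which identities (\ref{sos}) exist. Part 3 gives an obstruction that survives convolution: on the exceptional cone, some power $R(ns,\sigma)$, $n\geq1$, is representable if and only if $s$ is rational and $s_1\ge s_2\ge8s_3$.

On real symmetric matrices three things happen together. Polynomiality of $\Delta_{2s}$ is sufficient for a representation, samples with missing data give all the parameters, and the representation is unique. These properties hold on exactly the same cones.

\begin{theorem}\label{free}
For a homogeneous cone realized as in Section 2, the following are equivalent.
\begin{itemize}
\item[(i)] Every $R(s,\sigma)$ for which $\Delta_{2s}$ is a polynomial has a Gaussian representation.
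\item[(ii)] Whenever $R(s,\sigma)$ has a Gaussian representation, $2s$ is the dimension vector of a sum of basic modules.
\item[(iii)] For each $s$, any two maps $\phi$ satisfying (c) are conjugate by an isometry.
\item[(iv)] For every $k$, all the multiplicities $a_\pi$ in $N_k$ equal $1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that if all multiplicities in $N_1,\dots,N_k$ equal $1$, then every $k$-module $E$ is an orthogonal sum of basic modules. By induction,
\begin{equation}\label{dag}
N_k\simeq\bigoplus_{j\in J_k}B_j\qquad\text{for some }J_k\subset\{1,\dots,k-1\},
\end{equation}
so every endomorphism of $N_k$ is symmetric. If $v,w\in E_k$ are orthogonal, $\tp f_vf_w$ is a skew-symmetric endomorphism of $N_k$, hence zero. As $v$ runs through an orthonormal basis of $E_k$, the spaces $f_v(N_k)\oplus\R v$ are therefore mutually orthogonal submodules isomorphic to $B_k$. Their orthogonal complement is a $(k-1)$-module, and the induction is complete.

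Assume (iv). The vectors $g_k(1)=m(B_k)$ form a basis of $\mathbb Z^r$, so (ii) and (iii) follow from Theorem \ref{main}. To prove (i), put $D_k=\det\phi_{B_k}$. By (\ref{dag}), with $\xi^j$ the component of $\xi$ in $B_j$,
$$D_k=t\prod_{j\in J_k}D_j-\sum_{j\in J_k}\ip{\xi^j}{\mathrm{adj}\,\phi_{B_j}(\theta')\,\xi^j}\prod_{i\in J_k\setminus\{j\}}D_i .$$
Suppose $D_1,\dots,D_{k-1}$ are irreducible and pairwise non-proportional. Since $D_k$ has degree one in $t$, it can be reducible only if some $D_j$, $j\in J_k$, divides it. Then $D_j$ would divide the nonzero polynomial $\ip{\xi^j}{\mathrm{adj}\,\phi_{B_j}(\theta')\,\xi^j}$, which has smaller degree in $\theta'$. So $D_k$ is irreducible, and it differs from the earlier $D_j$ because it involves $t$.

Now let $\Delta_m$ be a polynomial. Restriction to diagonal matrices gives $m\in\N^r$. Hence $\Delta_m=\prod D_k^{t_k}$ with $t_k\in\mathbb Z$, and unique factorization forces $t_k\ge0$. This proves (i).

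Assume next that (iv) fails, and let $k$ be the first index at which it does. All $(k-1)$-modules are sums of basic modules. In particular each $\pi\in\Pi_k$ is some $B_j$ with $j<k$, and $K_\pi=\R$. At least one $a_\pi$ is $\ge2$, and for it (\ref{hopf}) gives $h_\R(2,a_\pi)\le a_\pi+1<2a_\pi$. In the identity
$$2g_k(1)=g_k(2)+\sum_{\pi\in\Pi_k}\big(2a_\pi-h_\R(2,a_\pi)\big)\,m(\pi)$$
the coefficients of the sum are thus non-negative and not all zero. So $g_k(2)$ has a negative coordinate in the basis $(g_j(1))$, and (ii) fails. The identity also provides a module with the dimension vector of $B_k\oplus B_k$ that contains some $B_j$, $j<k$. Hence (iii) fails.

Finally put $w=\delta_k+\sum_{\pi\in\Pi_k}m(\pi)$. By (\ref{pivot}), $\Delta_w=\tau_k\prod_\pi\det\phi_\pi$ is a polynomial. The support of $w$ is $J=\{k\}\cup\{j<k:V_{kj}\ne0\}$. If $l\in J$ and $V_{lj}\ne0$, then $j\in J$, because $|AB|=|A||B|$ in (V1). For large $\ell$, the vector $s=\ell w/2$ therefore satisfies (\ref{gind}), with $u_j>0$ exactly on $J$. Take such an $\ell$ odd. By (\ref{hopf}),
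$$\ell w-g_k(\ell)=\sum_{\pi\in\Pi_k}\big(\ell-h_\R(\ell,a_\pi)\big)\,m(\pi)$$
has a negative coordinate in the basis $(g_j(1))$, so it is not the dimension vector of a $(k-1)$-module. Thus $s$ violates (d) although $\Delta_{2s}=\Delta_w^\ell$ is a polynomial, and (i) fails.
\end{proof}

By (\ref{pivot}) and (\ref{dag}), a cone with these properties is determined by the sets $J_k$. There are consequently at most $2^{r(r-1)/2}$ of them in rank $r$, up to linear isomorphism. Real symmetric matrices correspond to $J_k=\{k-1\}$ for $k\geq2$.

We end with an example. The Gindikin set depends only on the numbers $\dim V_{lk}$, but the set of representable parameters does not. Take $(n_1,n_2,n_3)=(6,3,1)$, $V_{31}=\R^6$ and $V_{32}=\R^3$. Let $V_{21}$ consist, for $x,y\in\R$, either of the matrices on the left or of those on the right:
$$\begin{pmatrix}x&y&0&0&0&0\\0&0&x&y&0&0\\0&0&0&0&x&y\end{pmatrix},\qquad\qquad\begin{pmatrix}x&y&0&0&0&0\\-y&x&0&0&0&0\\0&0&x&y&0&0\end{pmatrix}.$$
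We obtain two cones of dimension $14$ with the same set $\Xi$. On the first, $N_3\simeq B_2^{\oplus3}$, and $g_3(4)=(8,4,4)$. On the second, $N_3\simeq\pi\oplus B_2\oplus B_1^{\oplus2}$ with $m(\pi)=(2,2,0)$ and $K_\pi=\mathbb C$, and $g_3(4)=(16,8,4)$. The Riesz distributions with $2s=(9,4,4)$ exist on both cones, and have a Gaussian representation only on the first.

\end{document}
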